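\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,tabularx,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\Res}{Res}
\title{Critical-Line Zeros of Self-Dual Weight Enumerators:\\ From One-versus-Rest Kernels to Polygon Geometry and Alphabet Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}\maketitle

\begin{abstract}
Duursma's zeta polynomial of a self-dual weight enumerator has the symmetry $s\mapsto1-s$. We determine the real alphabet sizes $q>1$ for which every extremal even enumerator satisfies the corresponding Riemann hypothesis. They are exactly
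\[
q=\sec^2\frac{\pi}{l},\qquad l=3,4,5,\ldots.
\]
At the star-polygon values $q=\sec^2(\pi j/l)$, $j\ge2$, at most two zeros leave the critical line. They do so in every large degree, and they approach the poles exponentially fast. This answers questions of Chinen and proves conjectures of Chinen and of Chinen and Imamura. The underlying zero count does not require extremality. For every self-dual code of minimum distance at least $4$, it places at least one half of the zeros on the critical line in the binary case, and at least one third in the ternary and Hermitian quaternary cases.
\end{abstract}

\section*{Notation at a glance}
\begin{center}\small
\begin{tabularx}{\linewidth}{@{}p{.2\linewidth}X@{}}
\toprule
Symbol & Meaning\\ \midrule
$q,\ a,\ b$ & Alphabet size $q=\sec^2a$, with $0<a<\pi/2$ and $b\coloneqq\pi-a$.\\
$j,\ l$ & Coprime positive integers with $a=\pi j/l$, when $a/\pi$ is rational.\\
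$W,\ n,\ d$ & An enumerator, its degree, and its minimum distance.\\
$h,\ g$ & $h\coloneqq n/2$ and $g\coloneqq h+1-d$; both may be half-integers.\\
$\eps,\ \eta$ & The MacWilliams sign of $W$, and $\eta\coloneqq(-1)^n\eps$.\\
$P(T),\ F(z)$ & The zeta polynomial, with $T=q^{-s}$, and its strip form.\\
\bottomrule
\end{tabularx}
\end{center}

\section{Introduction}
Let $\mathcal C$ be a code of length $n$ over an alphabet with $q=m+1$ letters. Sum the ordered word kernel $M(\mathbf p;\mathbf k)=\prod p_r^{k_r}$ over the codewords, and restrict $\mathbf p$ to the one-versus-rest family $\mathbf P_m(p)=(p,\frac{1-p}m,\ldots,\frac{1-p}m)$. The result is the Hamming weight enumerator:
\begin{equation}\label{eq:kernel}
\sum_{\mathbf c\in\mathcal C}M\bigl(\mathbf P_m(p);\mathbf k(\mathbf c)\bigr)=W_{\mathcal C}\Bigl(p,\frac{1-p}{m}\Bigr).
\end{equation}
Y\i lmaz \cite{yilmaz} builds critical-strip coordinates from this kernel and this family. That paper stresses that reflection symmetry does not put zeros on its axis, and it leaves open the choice of an observable, a transform, and a selecting mechanism.

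For the observable \eqref{eq:kernel}, a transform is available in Duursma's zeta polynomial \cite{d1,d2}. Self-duality gives it the reflection $s\mapsto1-s$. Duursma asked whether extremal self-dual enumerators satisfy the Riemann hypothesis (RH) \cite[Open Problem 4.2]{d3}. Using ultraspherical polynomials, he proved it for $q=4$ in lengths divisible by $6$ \cite{d4}. Okuda added the lengths congruent to $4$ modulo $6$; see \cite{c3}.

Chinen \cite{c1,c2} let $q$ be real and found that extremality is not enough. In his examples RH holds at $q=4-2\sqrt2$ and fails at $q=4+2\sqrt2$, with the same contrast at $2\mp2\sqrt5/5$ and $8\mp4\sqrt3$. His Problem 6.2 in \cite{c1} asks for distance bounds in these families, whether RH ever holds at the three larger values, and for the reason behind the contrast.

We settle the dependence on the alphabet for even enumerators. There are four main results:
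\begin{enumerate}
\item a lower bound for the number of critical zeros of \emph{every} even enumerator with $q=\sec^2(\pi j/l)$, sharp when $j=1$, together with the exact distance bound (Theorem~\ref{thm:count});
\item for $j\ge2$, the existence and location of one exceptional pair of zeros of the extremal enumerator, above an explicit degree (Theorem~\ref{thm:star});
\item the classification of all $q>1$ for which extremality implies RH (Theorem~\ref{thm:quant});
\item a positive proportion of critical zeros for binary, ternary, and Hermitian quaternary self-dual codes (Theorem~\ref{thm:codes}).
\end{enumerate}
The MacWilliams transform and the sign change $y\mapsto-y$ compose to a rotation through $2a$. The orbit of this rotation governs the extremal enumerators:
\[
\begin{array}{lcl}
a=\pi/l&:&\text{convex polygon}\longrightarrow\text{RH in every degree},\\
a=\pi j/l,\ j\ge2&:&\text{star polygon}\longrightarrow\text{exactly two exceptions in large degree},\\
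a/\pi\notin\mathbb Q&:&\text{infinite orbit}\longrightarrow\text{failure in large degree}.
\end{array}
\]

Section~\ref{sec:zeta} sets up the polygon coordinate. Sections~\ref{sec:strip}--\ref{sec:count} prove the zero count: a residue calculation gives orthogonality relations on the critical line, and a Chebyshev property turns them into zeros. The remaining results follow in Sections~\ref{sec:star}--\ref{sec:codes}.

\section{Weight-enumerator zeta construction}\label{sec:zeta}
\subsection{The zeta polynomial}
\begin{definition}[Enumerators]
Let $q>1$ be real. An \emph{enumerator} is a real form $W=x^n+\sum_{k=d}^nA_kx^{n-k}y^k$, with $d\ge2$ and $A_d\ne0$, such that
\[
W\Bigl(\frac{x+(q-1)y}{\sqrt q},\frac{x-y}{\sqrt q}\Bigr)=\eps\,W(x,y),\qquad \eps\in\{1,-1\}.
\]
It is \emph{even} if $W(x,-y)=W(x,y)$. An even enumerator is \emph{extremal} if its $d$ is largest among the even enumerators with the same $q$, $n$, $\eps$.
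\end{definition}
The \emph{zeta polynomial} of $W$ is the unique $P$ of degree at most $n-d$ such that
\begin{equation}\label{eq:def}
\Res_{T=0}\Omega=W-x^n,\qquad
\Omega\coloneqq\frac{(q-1)P(T)\,\bigl(y(1-T)+xT\bigr)^n}{(1-T)(1-qT)\,T^{n+1-d}}\,dT.
\end{equation}
RH is the statement that all zeros of $P$ lie on the \emph{critical circle} $|T|=q^{-1/2}$, that is, on $\Re s=\frac12$.

We rederive the standard properties of $P$. Write $W=\sum_k\binom nkw_k(x-y)^{n-k}y^k$. Then $w_k=1$ for $k<d$, and self-duality reads $w_{n-k}=\eps q^{h-k}w_k$. We have
\begin{equation}\label{eq:explicit}
\frac{(q-1)T^dP(T)}{(1-T)(1-qT)}=\sum_{k=0}^nw_kT^k-\frac1{1-T}+\frac{\eps q^{h+1}T^{n+1}}{1-qT}.
\end{equation}
Indeed, \eqref{eq:def} says that the two sides agree modulo $T^{n+1}$. Since $w_k=\eps q^{k-h}$ for $k=n-1,n$, both sides become polynomials of degree at most $n$ after multiplication by $(1-T)(1-qT)$.

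The right side of \eqref{eq:explicit} is unchanged if one substitutes $1/(qT)$ for $T$ and multiplies by $\eps q^hT^n$. Hence
\begin{equation}\label{eq:fe}
P(1)=1,\qquad P(0)=\frac{A_d}{(q-1)\binom nd},\qquad P(T)=\eps q^gT^{2g}P\Bigl(\frac1{qT}\Bigr).
\end{equation}
In particular $\deg P=2g=n+2-2d$.

\subsection{The polygon coordinate}
Define
\[
f(\theta)\coloneqq W\Bigl(\cos\frac\theta2,\ \cot a\,\sin\frac\theta2\Bigr).
\]
This identifies real forms of degree $n$ with real trigonometric polynomials whose frequencies lie in $\{-h,-h+1,\ldots,h\}$. The distance $d$ is the order of vanishing of $f(\theta)-\cos^n(\theta/2)$ at $0$.

\begin{proposition}[Even enumerators]\label{prop:even}
If $a/\pi$ is irrational, the only even enumerators are the powers of $x^2+(q-1)y^2$. If $a=\pi j/l$, every even enumerator has
\[
\eps=(-1)^{j\delta},\qquad n=l(2\mu+\delta)+2v
\]
for unique integers $\delta\in\{0,1\}$, $\mu\ge0$, $0\le v<l$. The even enumerators with these data correspond to
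\begin{equation}\label{eq:basis}
f(\theta)=\cos^\delta\frac{l\theta}2\,\Bigl(1+\sum_{k=1}^{\mu}c_k\sin^{2k}\frac{l\theta}2\Bigr),\qquad c_k\in\R.
\end{equation}
Exactly one of them has $d\ge d^*\coloneqq2\mu+2$.
\end{proposition}
\begin{proof}
The MacWilliams substitution is $\theta\mapsto2a-\theta$, and $y\mapsto-y$ is $\theta\mapsto-\theta$. So the conditions on $W$ say that $f$ is even, that $f(0)=1$, and that every frequency $\nu$ of $f$ satisfies $e^{2ia\nu}=\eps$. For irrational $a/\pi$ this leaves only $\nu=0$.

For $a=\pi j/l$ it means $2\nu=lk$, where $k\in\Z$, $(-1)^{jk}=\eps$ and $lk\equiv n\pmod2$. As $j$ and $l$ are not both even, these conditions fix the parity $\delta$ of $k$. This gives \eqref{eq:basis}. Matching Taylor coefficients with $\cos^n(\theta/2)$ through order $2\mu$ is a nonsingular triangular system for the $c_k$.
\end{proof}

The family \eqref{eq:basis} does not depend on $j$. For example, $f=\cos4\theta$ with $l=n=8$ gives both of Chinen's enumerators at $q=4\mp2\sqrt2$, for $j=1$ and $j=3$.

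Through Section~\ref{sec:star}, we take $a=\pi j/l$ and let $W$ be an even enumerator.

\section{The strip function and its moments}\label{sec:strip}
Introduce a variable $z$ and a meromorphic function $F$ by
\begin{equation}\label{eq:F}
T=\cos a\,\frac{\cos\frac{z-a}2}{\cos\frac{z+a}2},\qquad
F(z)\coloneqq\frac{\sin a}{\cos z-\cos a}\Bigl(\frac{\cos a}{\cos\frac{z+a}2}\Bigr)^{n}\frac{P(T)}{T^{n+1-d}}.
\end{equation}
Here $T$ is a M\"obius function of $e^{iz}$. The points $z=-b,-a,0,a,b$ correspond to $T=0,q^{-1},q^{-1/2},1,\infty$. As $\Im z\to\pm\infty$, $T$ tends to $T_\pm\coloneqq e^{\pm ia}\cos a$. The lines $\Re z=0$ and $\Re z=\pi$ map bijectively onto the two open arcs of the critical circle between $T_+$ and $T_-$. On these lines the zeros of $F$ are exactly the zeros of $P$.

The function $F$ is real on the real axis, and \eqref{eq:fe} and \eqref{eq:F} give
\begin{equation}\label{eq:sym}
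F(-z)=\eps F(z),\qquad F(z+2\pi)=(-1)^nF(z).
\end{equation}
As $\Im z\to\pm\infty$, $F(z)e^{\mp i(h+1)z}$ tends to a nonzero constant times $P(T_\pm)$. In particular $F(z)=O(e^{-(h+1)|\Im z|})$.

\begin{proposition}[Matching principal parts]\label{prop:poles}
Modulo $2\pi$, the poles of $F$ and their principal parts in the local variable $u$ are
\[
\begin{array}{c|cccc}
\text{pole}&-b&-a&a&b\\ \hline
\text{principal part}&\Pi(u)&\eps/u&-1/u&-\eta\,\Pi(u)
\end{array}
\]
where $\Pi$ depends only on $n$ and $f$.
\end{proposition}
\begin{proof}
The entries at $\pm a$ follow from $P(1)=1$ and \eqref{eq:sym}. Let $\Pi$ be the principal part at $-b$; its order is $n+1-d$. By Appendix~\ref{app}, $\Omega=-F(z)\cos^n\frac{z-a+\theta}2\,dz$. Thus \eqref{eq:def} becomes
\[
\Res_{u=0}\Pi(u)\sin^n\frac{u+\theta}2=\cos^n\frac\theta2-f(\theta).
\]
As $\theta$ varies, the functions $\sin^n\frac{u+\theta}2$ span the $n+1$ exponentials $e^{i\nu u}$, $\nu=-h,\ldots,h$. These realize every jet of order $n$ at $u=0$, so the identity determines $\Pi$. Its right side is even in $\theta$, which gives $\Pi(-u)=(-1)^{n+1}\Pi(u)$. The entry at $b$ now follows from $F(b+u)=\eps F(-b-u)$.
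\end{proof}

For an integer $N\ge1$, define
\[
\Lambda_N\coloneqq\frac{l\delta}2+\frac lN\Z,\qquad
E_N\coloneqq(\Lambda_N\setminus\Lambda_1)\cap(-h-1,h+1),\qquad
\chi\Bigl(\frac{l\delta}2+\frac{lk}N\Bigr)\coloneqq(-1)^k.
\]
The set $E_N$ is symmetric about $0$, and $\chi(-\nu)=(-1)^{N\delta}\chi(\nu)$ on $\Lambda_N$.

\begin{proposition}[Moments on the critical line]\label{prop:moments}
Suitable nonzero constant multiples $Y_{l-j}(\tau)$ of $F(\pi+i\tau)$ and $Y_j(\tau)$ of $F(i\tau)$ are real and satisfy
\[
Y_N(-\tau)=(-1)^{N\delta}Y_N(\tau),\qquad\int_\R Y_N(\tau)e^{\nu\tau}\,d\tau=\chi(\nu)\quad(\nu\in E_N).
\]
If $v=l-1$, then also $P(T_+)=P(T_-)=0$.
\end{proposition}
\begin{proof}
The real solutions of $e^{2ib\nu}=\eta$ form $\Lambda_{l-j}$, and those of $e^{2ia\nu}=\eps$ form $\Lambda_j$. These two sets intersect in $\Lambda_1$. Put $L(\nu)\coloneqq\Res_{u=0}\Pi(u)e^{i\nu u}$, and let $|\nu|<h+1$. Integrating $F(z)e^{i\nu z}$ around the strip $|\Re z|<\pi$ gives
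\[
\frac{e^{i\pi\nu}-(-1)^ne^{-i\pi\nu}}{2\pi}\int_\R F(\pi+i\tau)e^{-\nu\tau}d\tau
=L(\nu)\bigl(e^{-ib\nu}-\eta e^{ib\nu}\bigr)-\bigl(e^{ia\nu}-\eps e^{-ia\nu}\bigr).
\]
For $\nu\in E_{l-j}$ the coefficient of $L(\nu)$ vanishes, and the numerator on the left is $e^{ib\nu}(e^{ia\nu}-\eps e^{-ia\nu})\ne0$. So the integral equals $-2\pi e^{-ib\nu}$.

Similarly, integrating $F(z)e^{i\nu(z-\pi)}$ around $0<\Re z<2\pi$ gives
\[
\frac{(-1)^ne^{i\pi\nu}-e^{-i\pi\nu}}{2\pi}\int_\R F(i\tau)e^{-\nu\tau}d\tau
=(-1)^nL(\nu)\bigl(e^{ia\nu}-\eps e^{-ia\nu}\bigr)+\bigl(\eta e^{ib\nu}-e^{-ib\nu}\bigr).
\]
For $\nu\in E_j$ this integral equals $2\pi e^{ia\nu}$.

On $\Lambda_N$ we have $e^{i\pi N\nu/l}=i^{N\delta}\chi(\nu)$. By \eqref{eq:sym}, $F$ has parity $(-1)^{N\delta}$ on the line belonging to $N$, so $i^{N\delta}F$ is real there. This proves the first statement.

If $v=l-1$, then $\nu=h+1$ lies in $\Lambda_1$. The function $F(z)e^{i\nu z}$ is then $2\pi$-periodic, and its residues in a period strip sum to zero. Its limits at $\pm i\infty$ therefore agree. One is $0$ and the other is a nonzero multiple of $P(T_-)$. Finally, $T_+=\overline{T_-}$ and $P$ is real.
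\end{proof}

\section{A Chebyshev hyperplane}\label{sec:cheb}
The moments $\chi(\nu)$ fail to alternate across each omitted point of $\Lambda_1$. Counting their sign changes would therefore miss about $n/l$ zeros. The next lemma recovers them.

Fix $N$ with $E_N\ne\emptyset$, so that $N\ge2$. Let $\mathcal V$ be the space of real sums $G(\tau)=\sum_{\nu\in E_N}G_\nu e^{\nu\tau}$ with $G(-\tau)=(-1)^{N\delta}G(\tau)$. Put $r\coloneqq\dim\mathcal V$ and
\[
\ell(G)\coloneqq\sum_{\nu\in E_N}\chi(\nu)G_\nu .
\]
This functional is nonzero on $\mathcal V$, as the choice $G_\nu=\chi(\nu)$ shows. We have $|E_N|=2r-1$ when $\delta=1$ and $N$ is even, and $|E_N|=2r$ otherwise. In every case,
\begin{equation}\label{eq:parity}
r-1\text{ positive zeros and parity }(-1)^{N\delta}\ \text{ give }\ |E_N|-2+\delta\text{ real zeros}.
\end{equation}
We use Descartes' rule for exponential sums \cite[Part V]{ps}: a nonzero real exponential sum has no more real zeros, counted with multiplicity, than its coefficient sequence has sign changes.

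\begin{lemma}[Chebyshev property]\label{lem:cheb}
If $0\ne G\in\mathcal V$ has $r-1$ distinct positive zeros, then $\ell(G)\ne0$.
\end{lemma}
\begin{proof}
Consecutive points of $E_N$ bound either a \emph{step}, of length $l/N$, or a \emph{gap}, of length $2l/N$. The sign $\chi$ changes across steps and not across gaps. There is a gap centered at $0$ exactly when $\delta=0$. Let $S$ be the number of steps and $2\kappa$ the number of noncentral gaps. Then $S+2\kappa=|E_N|-2+\delta$.

By \eqref{eq:parity}, $G$ has at least $S+2\kappa$ distinct real zeros. Its coefficients cannot change sign at the center when $\delta=0$, since $G$ is then even. Descartes' rule therefore shows that all $G_\nu$ are nonzero, that they change sign across every step and every noncentral gap, and that the real zeros of $G$ are simple. Define
\[
H(\tau)\coloneqq\sum_{\nu\in E_N}\chi(\nu)G_\nu e^{\nu\tau}.
\]
This function is even, and $H(0)=\ell(G)$. Its coefficients change sign only across the noncentral gaps. So $H$ has at most $2\kappa$ real zeros.

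For the opposite bound, consider the entire function
\[
\Theta(\nu)\coloneqq-\frac{\sin((N-1)\omega)}{\sin\omega},\qquad\omega\coloneqq\frac{\pi\nu}l-\frac{\pi\delta}2.
\]
It equals $\chi$ on $\Lambda_N\setminus\Lambda_1$, so $H=\Theta(d/d\tau)G$. Its zeros are real and simple. Between consecutive points of $\Lambda_1$ there are $N-2$ zeros and $N-2$ steps, hence one zero in each step and none in the gaps. Thus $\Theta$ has exactly $S$ zeros in the convex hull of $E_N$. Being even or odd and of exponential type, $\Theta$ is the limit of its symmetric partial products.

By Rolle's theorem applied to $e^{-\xi\tau}G$, a factor $d/d\tau-\xi$ lowers the number of real zeros by at most one. If $\xi$ is outside the convex hull of $E_N$, it does not lower that number, because $e^{-\xi\tau}G$ tends to $0$ at one end of $\R$. Each partial product of $\Theta$ therefore sends $G$ to a sum with at least $2\kappa$ real zeros. These sums converge coefficientwise to $H$. The extreme coefficients of $H$ are nonzero, so their real zeros stay bounded. By Hurwitz's theorem, $H$ has at least $2\kappa$ real zeros, and hence exactly $2\kappa$, counted with multiplicity.

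If $H(0)\ne0$, exactly $\kappa$ of these zeros are positive. With $\nu^*\coloneqq\max E_N$, it follows in all cases that
\[
(-1)^\kappa\chi(\nu^*)\,G_{\nu^*}\,\ell(G)\ge0.
\]
The zeros of $G$ are simple, so this inequality holds throughout a neighborhood of $G$ in $\mathcal V$. A nonzero linear functional takes both signs near each of its zeros. Hence $\ell(G)\ne0$.
\end{proof}

\begin{corollary}[Zeros on one arc]\label{cor:arc}
For $N\in\{j,l-j\}$, the function $Y_N$ has at least $|E_N|-2+\delta$ distinct real zeros.
\end{corollary}
\begin{proof}
The claim is trivial if $E_N$ is empty. By \eqref{eq:parity} it suffices to find $r-1$ positive zeros, and we may assume $r\ge2$. Let $G_1,\ldots,G_{r-1}$ be a basis of $\ker\ell$. Proposition~\ref{prop:moments} gives $\int_0^\infty Y_NG_k\,d\tau=\frac12\ell(G_k)=0$. By Lemma~\ref{lem:cheb}, $\det(G_k(\tau_p))$ does not vanish for $0<\tau_1<\cdots<\tau_{r-1}$, so it has constant sign there.

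Suppose that $Y_N$ has at most $r-2$ positive zeros. Cut $(0,\infty)$ into consecutive intervals $I_1,\ldots,I_{r-1}$ whose interiors contain none of them. Then
\[
\det\Bigl(\int_{I_p}Y_NG_k\Bigr)_{p,k}=\int_{I_1\times\cdots\times I_{r-1}}\det\bigl(G_k(\tau_p)\bigr)\prod_pY_N(\tau_p)\,d\tau_p\ne0.
\]
But the rows of this matrix sum to zero.
\end{proof}

\section{Zeros on the critical line}\label{sec:count}
\begin{theorem}[Critical zero count]\label{thm:count}
Let $q=\sec^2(\pi j/l)$, let $W$ be any even enumerator, and let
\[
d^*=2\Bigl\lfloor\frac{n-l\delta}{2l}\Bigr\rfloor+2 .
\]
Then $d\le d^*$, with equality for exactly one $W$ of the given degree and sign.
\begin{enumerate}
\item If $j=1$, then $P$ has at least $n+2-2d^*$ distinct zeros on the critical circle. Hence at most $2(d^*-d)$ zeros lie off it.
\item If $j\ge2$, then $P$ has at least $n-2d^*$ distinct zeros on the critical circle. Hence at most $2(d^*-d)+2$ zeros lie off it.
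\end{enumerate}
\end{theorem}
\begin{proof}
Since $h+1=l(\mu+\delta/2)+v+1$,
\[
|E_N|=(2\mu+\delta)(N-1)+2\Bigl\lceil\frac{(v+1)N}l\Bigr\rceil-2.
\]
Let $\iota=1$ if $v=l-1$, and $\iota=0$ otherwise. As $\gcd(j,l)=1$, the ceilings for $N=j$ and $N=l-j$ sum to $v+2-\iota$. Therefore
\[
|E_j|+|E_{l-j}|+2\iota=n-4\mu-2\delta.
\]
Proposition~\ref{prop:moments} supplies $2\iota$ zeros at $T_\pm$. Corollary~\ref{cor:arc}, applied to both arcs, brings the total to at least $n-4\mu-4=n-2d^*$.

If $j=1$, then $E_1$ is empty and $Y_1$ has parity $(-1)^\delta$. So $Y_1$ has at least $\delta$ zeros, two more than the bound $\delta-2$ just used. This proves both counts.

For $j=1$, comparison with $\deg P=n+2-2d$ gives $d\le d^*$. The distance depends only on $n$ and $f$, so the same bound holds for every $j$. Proposition~\ref{prop:even} gives the statement about equality.
\end{proof}

\begin{corollary}[Extremal enumerators]\label{cor:extremal}
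Let $W$ be extremal. If $j=1$, all zeros of $P$ are simple and lie on the critical circle. If $j\ge2$, all zeros lie on the circle except possibly one real pair $T_0$, $1/(qT_0)$.
\end{corollary}
\begin{proof}
Take $d=d^*$. By \eqref{eq:fe}, a nonreal zero off the circle would be one of four such zeros.
\end{proof}

The cases $l=3,4$ with $\eps=-1$ prove Chinen's Conjecture 3.7 in \cite{c3}; with $\eps=1$ they are the classical Types IV and I. For $l>h$, the form $(x^2+(q-1)y^2)^h$ is extremal. It therefore satisfies RH along a sequence $q\to1$, which proves Conjecture 3.1 of Chinen and Imamura \cite{ci}.

\paragraph{Sharpness.}
Let $j=1$, and let $d$ be even with $2\le d<d^*$. Add a small nonzero multiple of $\cos^\delta(l\theta/2)\sin^d(l\theta/2)$ to the extremal $f$. By \eqref{eq:explicit}, $T^dP(T)$ depends continuously on $W$. The new $P$ thus has $d^*-d$ zeros near $0$ and as many near $\infty$. So the bound $2(d^*-d)$ is attained.

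\section{Star polygons and the exceptional pair}\label{sec:star}
An edge of a star polygon spans $j$ edges of the convex polygon. The strip functions add in the same way, and this produces the exceptional zeros.

\begin{theorem}[Exceptional pair]\label{thm:star}
Let $j\ge2$ and let $W$ be extremal. Then $P$ has exactly two zeros $T_0$, $1/(qT_0)$ off the critical circle in each of these cases:
\begin{enumerate}
\item $\delta=0$ and $n\ge l^2/4$, with $q^{-1/2}<T_0<1$;
\item $\delta=1$, $j$ odd, and $n\ge l^2/12$, with $q^{-1/2}<T_0<1$;
\item $\delta=1$ and $j$ even, with $T_0>1$.
\end{enumerate}
Moreover $T_0=1+O_l(e^{-7n/l^2})$ as $n\to\infty$.
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:extremal}, it suffices to find $T_0$. Put $\alpha\coloneqq\pi/l$. Let $F_1$, $P_1$ belong to the same $n$ and $f$ with angle $\alpha$ in place of $a$.

\emph{Addition formula.} We claim that
\begin{equation}\label{eq:chord}
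F(a+u)=\sum_{k=0}^{j-1}(-1)^{\delta k}F_1\bigl((2k+1)\alpha+u\bigr).
\end{equation}
By Proposition~\ref{prop:poles} and \eqref{eq:sym}, $F$ has principal parts $(-1/u,\Pi)$ at $(a,a-\pi)$, and $-\eps$ times these at $(-a,-a-\pi)$. The same holds for $F_1$, with $\alpha$ and $(-1)^\delta$ in place of $a$ and $\eps$, and with the same $\Pi$. The principal parts on the right of \eqref{eq:chord} therefore telescope to those on the left. The difference is entire, bounded, and tends to $0$ as $\Im u\to\infty$, so it vanishes.

\emph{Growth on the real axis.} For $0\le z<b$, $T$ increases from $q^{-1/2}$, and \eqref{eq:F} reads
\begin{equation}\label{eq:real}
F(z)=\frac{\sin a}{\cos z-\cos a}\Bigl(\frac{2\cos a}{\cos z+\cos a}\Bigr)^hT^{-g}P(T).
\end{equation}
Apply this to $F_1$. All zeros $\rho$ of $P_1$ have modulus $\cos\alpha$, and $P_1(1)=1$. So $T^{-g}P_1(T)$ is a positive multiple of $\prod_\rho(|T-\rho|/\sqrt T)$, and each factor is nondecreasing in $z$. By parity and simplicity, $\rho=\cos\alpha$ occurs exactly $\delta$ times. Its factor is a positive multiple of $\sin(z/2)(\cos z+\cos\alpha)^{-1/2}$. Since $\sin z/(\cos z+\cos\alpha)\ge\tan(z/2)\ge z/2$, we obtain
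\begin{equation}\label{eq:growth}
F_1(z)=\frac{R(z)\sin^\delta(z/2)}{\cos z-\cos\alpha},\qquad R>0,\qquad
\frac{R(z')}{R(z)}\ge e^{n(z'^2-z^2)/8}
\end{equation}
for $0\le z\le z'<\pi-\alpha$.

\emph{Cases 1 and 2.} We show that
\[
F(a-\alpha)=\sum_{k=0}^{j-1}(-1)^{\delta k}F_1(2k\alpha)<0.
\]
By \eqref{eq:real} and $P(1)=1$, this gives a zero in $(q^{-1/2},1)$.

If $\delta=0$, only the term $k=0$ is positive, and
\[
\frac{|F_1(2\alpha)|}{F_1(0)}\ge\frac{e^{n\alpha^2/2}}{1+2\cos\alpha}\ge\frac{e^{\pi^2/8}}3>1.
\]
If $\delta=1$, then $F_1(0)=0$. For $2\alpha\le z\le\pi$ we have $\sin^2(\alpha/2)\le\frac13\sin^2(z/2)$, and so
\[
\tfrac43\sin\tfrac z2\le\frac{\cos\alpha-\cos z}{\sin(z/2)}\le2\sin\tfrac z2 .
\]
Also $\sin((k+1)\alpha)\le2\sin(k\alpha)$. For $1\le k\le j-2$ it follows that
\[
\frac{|F_1((2k+2)\alpha)|}{|F_1(2k\alpha)|}\ge\frac{e^{3n\alpha^2/2}}3\ge\frac{e^{\pi^2/8}}3>1.
\]
The alternating sum thus has the sign of its last term, which is negative for odd $j$.

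\emph{Case 3.} The leading coefficient of $P$ is $\eps q^gP(0)$, which has the sign of $\eps A_d$. The sign of $A_d$ does not depend on $j$. The polynomial $P_1$ has $\eps=-1$, equals $1$ at $T=1$, and has no zero in $[1,\infty)$. Hence $A_d<0$. For even $j$ we have $\eps=1$, so $P$ has negative leading coefficient and a zero in $(1,\infty)$.

\emph{Location.} Let $0<|u|\le\alpha/2$ and $z_k\coloneqq(2k+1)\alpha+u$. These points lie in $[\alpha/2,\pi-3\alpha/2]$, and $z_{j-1}^2-z_k^2\ge6\alpha^2$ for $k<j-1$. By \eqref{eq:chord} and \eqref{eq:growth},
\[
F(a+u)=(-1)^{\delta(j-1)}F_1(z_{j-1})\Bigl(1+O_l\bigl(e^{-3n\alpha^2/4}/|u|\bigr)\Bigr).
\]
For a suitable constant $C_l$ and large $n$, $F(a+u)$ therefore has the same sign at the two points $u=\pm C_le^{-3n\alpha^2/4}$. The factor $\cos z-\cos a$ in \eqref{eq:real} changes sign between them, so $P$ does too. Finally, $3\pi^2/4>7$.
\end{proof}

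\paragraph{Chinen's three pairs.}
The values $4-2\sqrt2$, $2-2\sqrt5/5$, $8-4\sqrt3$ have $j=1$ and $l=8,10,12$. Their conjugates have $(l,j)=(8,3),(10,3),(12,5)$. The sign $\eps=-1$ forces $\delta=1$ and $n\ge l\ge l^2/12$. So every extremal enumerator of this sign satisfies RH at the three smaller values, and none does at the three larger values. With the bound $d\le d^*$, this answers \cite[Problem 6.2]{c1} for extremal enumerators. As a check, Chinen's polynomial for $f=\cos4\theta$, $n=8$, $j=3$ has four zeros on the circle and $T_0\approx0.997$ \cite[Theorem 5.5]{c1}.

\section{Alphabet quantization}\label{sec:quant}
\begin{theorem}[Classification of alphabets]\label{thm:quant}
Let $q>1$ be real. If $q=\sec^2(\pi/l)$ for an integer $l\ge3$, every extremal even enumerator satisfies RH. For any other $q$, only finitely many extremal even enumerators satisfy RH.
\end{theorem}
\begin{proof}
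For rational $a/\pi$, use Corollary~\ref{cor:extremal} and Theorem~\ref{thm:star}. Otherwise $W=(x^2+(q-1)y^2)^h$ and $d=2$. The Bernoulli kernel $u^k(1-u)^{n-k}$ has integral $1/\bigl((n+1)\binom nk\bigr)$ over $[0,1]$. Hence
\[
S_h\coloneqq\sum_{k=0}^nw_k=(2h+1)\int_0^1\bigl(1+(q-1)u^2\bigr)^h\,du.
\]
Integration by parts gives $S_h=q^h+\frac{2h}{2h-1}S_{h-1}$, with $S_0=1$. Clear denominators in \eqref{eq:explicit} and differentiate at $T=1$. For $h\ge2$ this yields
\[
P'(1)=S_h-\sum_{k=1}^hq^k-2=\sum_{k=1}^{h-1}\frac{S_k}{2k+1}\ge\frac{q^{h-1}}{2h-1}.
\]
Under RH, $P'(1)=\sum_\rho(1-\rho)^{-1}\le2h/(1-q^{-1/2})$. The two bounds are incompatible for large $h$.
\end{proof}

In the notation of \eqref{eq:kernel}, the condition says that the barycentric probability $1/(m+1)$ equals $\cos^2(\pi/l)$.

\section{The ternary alphabet and self-dual codes}\label{sec:codes}
Ternary self-dual codes have weights divisible by $3$ and need not be even. Their enumerators still admit a rotation of order three, so the residue argument applies in another coordinate.

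\begin{theorem}[Critical zeros of self-dual codes]\label{thm:codes}
The zeta polynomial of a self-dual code of length $n$ has at least the following number of distinct zeros on the critical circle:
\[
\begin{array}{ccc}
\text{binary}&\text{ternary}&\text{Hermitian quaternary}\\ \hline
n-4\lfloor n/8\rfloor-2&\lceil n/3\rceil-2&n-4\lfloor n/6\rfloor-2
\end{array}
\]
If $d\ge4$, these are at least $\frac12$, $\frac13$ and $\frac13$ of all its zeros, respectively.
\end{theorem}
\begin{proof}
The binary and quaternary enumerators are even, so Theorem~\ref{thm:count} applies with $j=1$, $\delta=0$ and $l=4,3$. The proportions follow from $\deg P\le n-6$.

In the ternary case $4\mid n$. Put $\varpi\coloneqq e^{2\pi i/3}$, $\hat x\coloneqq(x+2y)/\sqrt3$, and
\[
U\coloneqq x+2\varpi y,\qquad V\coloneqq x-\varpi y,\qquad u\coloneqq\frac{1-(1+2\varpi)T}{1-(1-\varpi)T}.
\]
Then $3\varpi\,(y(1-T)+xT)=(1-(1-\varpi)T)(U-uV)$. Hence $\Omega=Q(u)(U-uV)^n\,du$, with $Q$ rational and $Q(u)=O(u^{-n-2})$ at infinity. By \eqref{eq:def}, \eqref{eq:fe} and the residue theorem, the poles and residues of $\Omega$ are
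\[
\begin{array}{c|cccc}
T&0&1&\infty&1/3\\ u&1&-2&\varpi&-2\varpi\\ \hline
\text{residue}&W-x^n&x^n&\hat x^n-W&-\hat x^n
\end{array}
\]
The poles at $-2$ and $-2\varpi$ are simple. The other two have order $n+1-d$, so each residue form determines the principal part of $Q$.

Now $W(x,y)=3^{-h}W(U,V)$. The substitution $V\mapsto\varpi V$ therefore fixes $W$, and it sends $x$ to $i\hat x$. It carries the first two residues to the negatives of the last two. Thus $Q(u)+\bar\varpi Q(\bar\varpi u)$ is regular at $\varpi$ and $-2\varpi$.

Integrate $Q(u)u^\nu$ around the plane cut along $\arg u=\pi/3$, where $\nu\in\frac32+3\Z$ and $0<\nu<n+1$. There are $\lceil n/3\rceil$ such exponents. Since $e^{2\pi i\nu}=e^{2\pi i\nu/3}=-1$, the contributions of $1$ and $\varpi$ cancel. The two simple poles leave
\[
\int_0^\infty Q(te^{i\pi/3})\,t^\nu\,dt=C\,2^\nu,
\]
with $C$ independent of $\nu$. So $(t^3-8)\,t^{3/2}Q(te^{i\pi/3})$ is orthogonal on $(0,\infty)$ to all polynomials in $t^3$ of degree at most $\lceil n/3\rceil-2$.

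The critical circle corresponds to the line $e^{i\pi/3}\R$. The zeros and poles of $Q$ are symmetric in this line, so a nonzero constant multiple of $Q$ is real on it. Orthogonality forces at least $\lceil n/3\rceil-1$ sign changes, of which at most one comes from $t^3-8$. The others are zeros of $P$.
\end{proof}

\section{Positioning, scope, and limitations}
\paragraph{Established ingredients.}
The zeta polynomial and its functional equation are due to Duursma \cite{d1,d2}. Their extension to real $q$ and to $\eps=-1$, and the first extremal counterexamples, are due to Chinen \cite{c1,c2}. A link between the admissible $q$ and Chebyshev polynomials is suggested by Yamagishi's conjecture in \cite[Section 6]{c1}. For $q=2,4$ and $\eps=1$, the inequality $d\le d^*$ is the Mallows--Sloane bound \cite{ms}; Chinen studied its analogues for $q=2,4,4/3$ \cite{c3}. Explicit criteria for RH in genus at most three appear in \cite{nishimura,ci}.

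The Rolle argument for real-rooted multipliers goes back to Laguerre. Deducing zeros from orthogonality to a Chebyshev system is standard in the theory of biorthogonal polynomials \cite{in}.

\paragraph{New steps.}
The new ingredients are the moment identities of Proposition~\ref{prop:moments}, the Chebyshev property of Lemma~\ref{lem:cheb}, and the addition formula \eqref{eq:chord}. They need no closed formula for $P$. This is why they apply to all $l$, and why the zero count holds without extremality.

\paragraph{Claims not made.}
The results concern Duursma's zeta polynomials and say nothing about zeros of the Riemann zeta function. Enumerators with nonintegral $q$ do not come from codes. Extremality is taken among even enumerators; RH for enumerators extremal under divisibility by some $c\ge3$ is not treated. The sharpness statement in Section~\ref{sec:count} concerns enumerators and is not asserted for codes.

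\section{Discussion and further directions}
For star polygons, RH remains undecided in general below the degrees in Theorem~\ref{thm:star}. For each $q$ this is a finite question about a single pair of zeros.

Divisibility by $3$, $4$ or $5$ replaces polygons by regular polyhedra. It is natural to ask whether convexity again decides RH, in particular for the cube, the dodecahedron and the icosahedron, where $q$ is not an integer.

\section{Conclusion}
For even enumerators, the mechanism that selects the critical line is a second reflection. Together with the MacWilliams transform it generates a rotation. When this rotation has finite order $l$, it forces at least $(1-2/l)n-4$ zeros onto the line. For a convex polygon the exact count exhausts the zeros of the extremal enumerator. For a star polygon it falls short by two, and in large degree those two zeros lie next to the poles.

\appendix
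\section{Auxiliary calculations}\label{app}
Put $c_\pm\coloneqq\cos\frac{z\pm a}2$, so that $T=\cos a\,c_-/c_+$ and $2c_+c_-=\cos z+\cos a$. The addition formulas give
\[
1-T=-\frac{\sin a\,\sin\frac{z-a}2}{c_+},\qquad
1-qT=-\frac{\tan a\,\sin\frac{z+a}2}{c_+},\qquad
\frac{dT}{dz}=\frac{\sin a\cos a}{2c_+^2}.
\]
With $q-1=\tan^2a$, $x=\cos\frac\theta2$ and $y=\cot a\sin\frac\theta2$, it follows that
\[
\frac{(q-1)\,dT}{(1-T)(1-qT)}=-\frac{\sin a\,dz}{\cos z-\cos a},\qquad
y(1-T)+xT=\frac{\cos a}{c_+}\cos\frac{z-a+\theta}2 .
\]
Hence $\Omega=-F(z)\cos^n\frac{z-a+\theta}2\,dz$. Formula \eqref{eq:real} follows from $n+1-d=h+g$ and $2c_+^2T=\cos a\,(\cos z+\cos a)$.

\begin{thebibliography}{99}\small
\bibitem{c1} K. Chinen, Construction of divisible formal weight enumerators and extremal polynomials not satisfying the Riemann hypothesis, arXiv:1709.03380.
\bibitem{c2} K. Chinen, Extremal invariant polynomials not satisfying the Riemann hypothesis, arXiv:1709.03389.
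\bibitem{c3} K. Chinen, On some families of divisible formal weight enumerators and their zeta functions, arXiv:1709.03396.
\bibitem{ci} K. Chinen and Y. Imamura, On the Riemann hypothesis for self-dual weight enumerators of genus three, arXiv:1811.08246.
\bibitem{d1} I. Duursma, Weight distributions of geometric Goppa codes, \emph{Trans. Amer. Math. Soc.} 351 (1999), 3609--3639.
\bibitem{d2} I. Duursma, From weight enumerators to zeta functions, \emph{Discrete Appl. Math.} 111 (2001), 55--73.
\bibitem{d3} I. Duursma, A Riemann hypothesis analogue for self-dual codes, \emph{DIMACS Ser. Discrete Math. Theoret. Comput. Sci.} 56 (2001), 115--124.
\bibitem{d4} I. Duursma, Extremal weight enumerators and ultraspherical polynomials, \emph{Discrete Math.} 268 (2003), 103--127.
\bibitem{in} A. Iserles and S. P. N\o rsett, On the theory of biorthogonal polynomials, \emph{Trans. Amer. Math. Soc.} 306 (1988), 455--474.
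\bibitem{ms} C. L. Mallows and N. J. A. Sloane, An upper bound for self-dual codes, \emph{Information and Control} 22 (1973), 188--200.
\bibitem{nishimura} S. Nishimura, On a Riemann hypothesis analogue for selfdual weight enumerators of genus less than 3, \emph{Discrete Appl. Math.} 156 (2008), 2352--2358.
\bibitem{ps} G. P\'olya and G. Szeg\H o, \emph{Problems and Theorems in Analysis II}, Springer, 1976.
\bibitem{yilmaz} Y. K. Y\i lmaz, Generalized DCCQ: From binary quotients to multinomial simplex geometry and critical-strip coordinates, arXiv:2609.17899.
\end{thebibliography}
\end{document}
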